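\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\median}{\operatorname{median}}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\avgd}{m^{\to}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{frontmatter}

\title{Operations that characterize UTVPI-representability:
a completeness criterion, locality, and Arf monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kimura, Makino, Yamada, and Yoshizumi proved that a set
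$S\subseteq\Z^n$, $n\ge2$, is representable by a unit
two-variable-per-inequality (UTVPI) system if and only if it is closed
under the directed midpoint and median operations, and if and only if it
is integrally convex and $2$-decomposable. We sharpen both
characterizations:
\[
\begin{aligned}
&S\text{ is UTVPI-representable}\\
&\;\Longleftrightarrow\;
S\text{ is closed under the rounded mean of three points}\\
&\;\Longleftrightarrow\;
S\text{ is integrally convex and $2$-decomposable within each unit cube}.
\end{aligned}
\]
The first equivalence is an instance of a criterion that determines, for
$n\ge3$, all families of operations that characterize
UTVPI-representability. The second comes from a local-to-global theorem
for connected sets.

We then extend the correspondence between operations and constraints to
all families of operations that preserve the UTVPI-representable sets.
For binary operations, with or without the median, the resulting classes
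are in bijection with the Arf submonoids of $\N$, and each has an
explicit constraint description. The UTVPI class is the case of the
monoid $\N$ with the median. For arbitrary arities, each class is
described by finitely many types of two-variable constraints, possibly
together with one explicit family of clauses. In particular, only
countably many classes defined by operations contain the UTVPI class.
\end{abstract}

\begin{keyword}
UTVPI system \sep polymorphism \sep integral convexity \sep
local-to-global theorem \sep Arf semigroup
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A class of subsets of the integer lattice may be specified by the
constraints that define its members, by the operations that preserve
them, or by a convexity property. For unit two-variable-per-inequality
(UTVPI) systems, Kimura, Makino, Yamada, and Yoshizumi~\cite{KMYY26}
showed that descriptions of all three kinds are available. By their main
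theorem, the following are equivalent for $S\subseteq\Z^n$ with $n\ge2$:
$S$ is UTVPI-representable; $S$ is closed under the directed midpoint
$\avgd$ and the median; $S$ is integrally convex and $2$-decomposable;
and $S$ is a fixed point of the pairwise closure operator $\Phi_{\avgd}$.
The definitions are recalled in Section~\ref{sec:prelim}.

This theorem raises three questions. It exhibits one pair of
characterizing operations: which other families work, and is one
operation enough? It imposes both convexity and $2$-decomposability on
the whole set: can they be checked locally? Finally, what constraints
take the place of UTVPI inequalities when $\avgd$ is replaced by a weaker
operation? This paper answers these questions.

\subsection*{Main results}

Let $\N=\{0,1,2,\ldots\}$. We call an operation on $\Z$
\emph{admissible} if it is nondecreasing in each argument and commutes
with translations and with negation. These are exactly the operations
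that preserve all UTVPI-representable sets. Our results fall into four
parts. Parts (a) and (b) strengthen the theorem of~\cite{KMYY26}, and
parts (c) and (d) extend it to larger classes.

\medskip
\noindent(a): All characterizing families.
For $n\ge3$, the $F$-closed subsets of $\Z^n$ are exactly the
UTVPI-representable ones if and only if the family $F$ satisfies the
following conditions (Theorem~\ref{thm:criterion}).
\begin{enumerate}
\item[(A)] Every operation in $F$ is admissible.
\item[(B)] Some operation in $F$ does not preserve the set $\{0,2\}$.
\item[(C)] Some operation in $F$ does not restrict to a projection on
$\{0,1\}$.
\end{enumerate}
For $n\ge2$, conditions (A) and (B) are necessary and sufficient for the
fixed points of $\Phi_F$ to be the UTVPI-representable sets. In the pair
of~\cite{KMYY26}, the directed midpoint supplies (B) and the median
supplies (C). A single symmetric operation can supply both: a set is
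UTVPI-representable if and only if it contains the lattice point nearest
to $(x+y+z)/3$ whenever it contains $x$, $y$, and $z$.

\medskip
\noindent(b): Locality.
An integrally convex set is UTVPI-representable as soon as its
intersection with each unit cube is $2$-decomposable. For sets that are
connected by steps of $\ell_\infty$-length one, the convexity hypothesis
can be localized too. In particular, such a set $S$ is
UTVPI-representable if and only if $S\cap(x+\{-1,0,1\}^n)$ is so for
every $x\in S$ (Theorem~\ref{thm:local}).

\medskip
\noindent(c): Binary operations and Arf monoids.
An \emph{Arf monoid} is a set $\Delta\subseteq\N$ that contains $0$ and
contains $a+b-c$ whenever $a\ge b\ge c$ belong to $\Delta$. To each
family $F$ of binary admissible operations we attach an Arf monoid
$\Delta$, and we prove that
\[
\begin{aligned}
&S\text{ is closed under $F$ and the median}\\
&\quad\Longleftrightarrow\quad
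S\text{ is representable by $\Delta$-staircases}.
\end{aligned}
\]
A $\Delta$-staircase is a two-variable constraint given by a binary word
that has every element of $\Delta$ as a period. Without the median, one
explicit family of clauses has to be added. Every Arf monoid occurs, and
different monoids give different classes in every dimension $n\ge2$
(Theorem~\ref{thm:arf}). The directed midpoint has $\Delta=\N$, in which
case staircases reduce to UTVPI inequalities.

\medskip
\noindent(d): Arbitrary arities.
For every family $F$ satisfying (A) and (C), there is a finite list of
binary relations such that the $F$-closed sets are the solution sets of
possibly infinite systems of these relations, applied to shifted and
negated variables. If (C) fails, the clauses from (c) are added. Each Arf
monoid accounts for finitely many classes, so only countably many classes
defined by operations contain the UTVPI class
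(Theorem~\ref{thm:finite}). Unlike in (c), we do not enumerate the
classes that belong to a given monoid.

\subsection*{Related work}

The closest work is~\cite{KMYY26}, whose characterization by $\avgd$ and
the median already appears in the earlier paper~\cite{KMYY24}. The
corresponding result for difference constraints is the midpoint
characterization of $\mathrm L^\natural$-convex sets~\cite{Murota03}.
Iwamasa~\cite{Iwa26} gives midpoint characterizations on Euclidean
Coxeter complexes. The directed midpoint is due to Tamura and
Tsurumi~\cite{TaT21}. In our terminology, their parallelogram property
says that an $\avgd$-closed set is closed under all binary admissible
operations, and Proposition~\ref{prop:break} extends this fact. They also
study a distance-two condition for functions whose domain is assumed to
be $\avgd$-closed.

Several of our tools adapt classical ideas. The criterion in (a) is
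modeled on Post's completeness criterion, and Lemma~\ref{lem:boolean} is
a standard fact about Boolean clones~\cite{Post41}. Our corners are a
form of prime implicates over an ordered domain. Clausal descriptions
over finite ordered domains, including that of median-closed relations,
can be found in~\cite{GHSZ08}. Part (b) is a discrete counterpart of the
Tietze--Nakajima theorem on locally convex sets; see~\cite{BK10}. For Arf
numerical semigroups we refer to~\cite{RGGB04}. The reduction in
Lemma~\ref{lem:periods} is the one used for Fine--Wilf theorems with
several periods~\cite{CMR99,Jus00,Hol06}.

\subsection*{Organization of the paper}

Section~\ref{sec:prelim} fixes the terminology.
Section~\ref{sec:tools} determines the binary admissible polymorphisms of
an arbitrary set and proves a separation lemma.
Section~\ref{sec:utvpi} proves (a) and (b), and Section~\ref{sec:classes}
proves (c) and (d). Examples showing that various hypotheses are needed
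are given in the appendix.

\section{Preliminaries}
\label{sec:prelim}

We write $V=\{1,\ldots,n\}$, $e_i$ for the $i$th unit vector, $\one$ for
the all-one vector, and $\one_A$ for the characteristic vector of $A$.
The symbol $[a,b]$ denotes $\{t\in\Z:a\le t\le b\}$. Its endpoints may be
infinite, and it is empty if $a>b$. Vectors are compared componentwise.

\subsection{Closedness, convexity, and $2$-decomposability}

An \emph{operation} is a map $f:\Z^k\to\Z$ with $k\ge1$, and it acts on
vectors componentwise. A set $S\subseteq\Z^n$ is \emph{$f$-closed} if
$f(x^1,\ldots,x^k)\in S$ for all $x^1,\ldots,x^k\in S$. We then also say
that $f$ \emph{preserves} $S$, or is a \emph{polymorphism} of $S$. A set
is \emph{$F$-closed} if every $f\in F$ preserves it. It is then also
preserved by the \emph{term operations} of $F$, which are the
compositions of members of $F$ and projections. The directed midpoint
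$\avgd(x,y)$ is $(x+y)/2$ rounded toward $x$.

A UTVPI inequality has at most two nonzero coefficients, each equal to
$\pm1$. A set is \emph{UTVPI-representable} if it is the set of integer
solutions of a system of such inequalities. For $x\in\mathbb R^n$, let
$N(x)=\{z\in\Z^n:\|z-x\|_\infty<1\}$. A set $S$ is \emph{integrally
convex} if $x\in\conv(S\cap N(x))$ for all $x\in\conv(S)$.

Let $n\ge2$, and let $\pi_W$ be the projection onto the coordinates in
$W$. We denote by $\Phi_F(S)$ the set of all $x\in\Z^n$ such that, for
every two-element set $W\subseteq V$, the point $\pi_W(x)$ lies in the
smallest $F$-closed set containing $\pi_W(S)$. The set $S$ is
\emph{$2$-decomposable} if $S=\Phi_\emptyset(S)$. We use the following
results.

\begin{theorem}[{\cite[Proposition~3.3 and Theorem~4.2]{KMYY26}}]
\label{thm:known}
Let $n\ge2$ and $S\subseteq\Z^n$.
\begin{enumerate}
\item[\textup{(i)}]
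For any family $F$ of operations, $S=\Phi_F(S)$ if and only if $S$ is
$2$-decomposable and $F$-closed.
\item[\textup{(ii)}]
The following are equivalent: $S$ is UTVPI-representable; $S$ is closed
under $\avgd$ and the median; $S$ is integrally convex and
$2$-decomposable; $S=\Phi_{\avgd}(S)$.
\end{enumerate}
\end{theorem}

\subsection{Admissible operations and representations}

\begin{definition}
An operation $f:\Z^k\to\Z$ is \emph{admissible} if it is nondecreasing in
each argument and satisfies $f(a+t\one)=f(a)+t$ and $f(-a)=-f(a)$ for all
$a\in\Z^k$ and $t\in\Z$.
\end{definition}

An admissible operation satisfies $f(0)=0$, and hence
$\min_ja_j\le f(a)\le\max_ja_j$. Compositions of admissible operations
are admissible. Examples are the median, the directed midpoint, and the
\emph{step operations}
\[
s_d(x,y)=\median(x-d,\,y,\,x+d)\qquad(d\in\N).
\]
Thus $s_d(x,y)$ is obtained by moving from $x$ toward $y$ by
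$\min\{d,|y-x|\}$.

A \emph{literal} is a function $x\mapsto\pm x_j+c$ with $c\in\Z$. A
\emph{literal map} $\rho:\Z^n\to\Z^r$ is a map whose components are
literals. Given a collection $\mathcal T$ of relations on $\Z$, we say
that $S$ is \emph{representable by $\mathcal T$} if it is the solution
set of a possibly infinite system of constraints $\rho(x)\in T$, where
$T\in\mathcal T$ and $\rho$ is a literal map. The UTVPI-representable
sets are those representable by the two relations $u\ge1$ and $u+v\ge1$.

\begin{lemma}
\label{lem:admissible}
Let $f$ be an operation.
\begin{enumerate}
\item[\textup{(i)}]
Suppose that $f$ is admissible, and let $\rho:\Z^n\to\Z^r$ be a literal
map. If $S\subseteq\Z^n$ is $f$-closed, then so is $\rho(S)+\N^r$. If
$T\subseteq\Z^r$ is $f$-closed, then so is $\rho^{-1}(T)$.
\item[\textup{(ii)}]
For each $n\ge2$, the operation $f$ is admissible if and only if it
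preserves all UTVPI-representable subsets of $\Z^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
An admissible operation commutes with every literal map. Together with
monotonicity, this gives (i). An admissible $f$ preserves $u\ge1$. It
also preserves $u+v\ge1$, because $a\ge\one-b$ implies $f(a)\ge1-f(b)$.
By (i), it preserves all UTVPI-representable sets. Conversely,
preservation of the sets defined by $x_1\le x_2$, by $x_2=x_1+1$, and by
$x_2=-x_1$ yields the three defining properties.
\end{proof}

For an admissible $f$ and a set $A$ of argument positions with complement
$A^c$, we have
\begin{equation}
\label{eq:selfdual}
f(\one_A)+f(\one_{A^c})=1.
\end{equation}

\begin{lemma}
\label{lem:boolean}
If $F$ satisfies \textup{(A)} and \textup{(C)}, then it has a ternary
term operation $h$ with $h(1,0,0)=h(0,1,0)=h(0,0,1)=0$.
\end{lemma}

\begin{proof}
Take $f\in F$ as in (C) and a minimal set $A$ with $f(\one_A)=1$. Then
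$A$ has an element $j$. If $A=\{j\}$, then monotonicity and
\eqref{eq:selfdual} make $f$ the $j$th projection on $\{0,1\}$. Hence
$|A|\ge2$, and $f$ vanishes at the characteristic vectors of $\{j\}$,
$A\setminus\{j\}$, and $A^c$. Identifying the arguments within each of
these three sets gives $h$.
\end{proof}

\subsection{Arf monoids, staircases, and guarded clauses}

Taking $c=0$ in the definition shows that an Arf monoid is closed under
addition. We do not require its greatest common divisor to be one, so
$\{0\}$ and $d\N$ are Arf monoids. Intersections of Arf monoids are Arf
monoids. We write $\ell(\Delta)$ for the least positive element of
$\Delta$, with $\ell(\{0\})=\infty$.

Let $I=[\alpha,\beta]$ be a nonempty interval and let $O\subseteq I$. We
say that $O$ has \emph{period $d$} in $I$ if
$t\in O\Leftrightarrow t+d\in O$ whenever $t,t+d\in I$. Define
\[
R(I,O)=\{(u,v)\in\Z^2: u\ge\alpha,\ v\ge-\beta,\ [u,-v]\cap O=\emptyset\}.
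\]

\begin{definition}
The relation $R(I,O)$ is a \emph{$\Delta$-staircase} if every
$d\in\Delta$ is a period of $O$ in $I$. For $r\ge1$ and
$\ell\in\{1,2,\ldots,\infty\}$, the \emph{guarded clause} $K_{r,\ell}$ is
\[
K_{r,\ell}=\{u\in\Z^r:\ \min_iu_i\ge1-\ell,\ \ \max_iu_i\ge1\}.
\]
\end{definition}

The relation $H=\{(u,v):u\ge1\}=R([1,\infty],\emptyset)$ is a
$\Delta$-staircase for every $\Delta$. It expresses all bounds on single
variables, and therefore also the empty set. At the other extreme,
\begin{equation}
\label{eq:full}
R(I,I)=\{(u,v): u\ge\alpha,\ v\ge-\beta,\ u+v\ge1\}.
\end{equation}

\section{Binary polymorphisms and separation by corners}
\label{sec:tools}

This section supplies the two tools used in the rest of the paper. We
first reduce binary admissible operations to step operations. We then
separate a point from a set by a relation of a normalized form, and
determine what step operations force on such a relation.

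\subsection{Breakpoints}

The \emph{profile} of a binary admissible operation $f$ is the function
$\varphi(t)=f(0,t)$ on $\N$. We have
\[
f(x,y)=x+\sgn(y-x)\,\varphi(|y-x|).
\]
Moreover, $\varphi(0)=0$ and $\varphi(t+1)-\varphi(t)\in\{0,1\}$, since
$f(0,t)\le f(0,t+1)\le f(1,t+1)=f(0,t)+1$. Conversely, every function
with these two properties is the profile of an admissible operation. An
integer $d\ge1$ is a \emph{breakpoint} of $f$, or of $\varphi$, if
\[
\varphi(d+1)-\varphi(d)\ne\varphi(d)-\varphi(d-1).
\]
The operations without breakpoints are the two projections. The profile
of $s_d$ is $\min\{t,d\}$. The profile of $\avgd$ is $\lfloor t/2\rfloor$,
so every positive integer is a breakpoint of $\avgd$. For a set $S$, let
\[
D(S)=\{d\in\N: S\text{ is $s_d$-closed}\}.
\]

\begin{proposition}
\label{prop:break}
For every $S\subseteq\Z^n$, the following hold.
\begin{enumerate}
\item[\textup{(i)}]
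A binary admissible operation preserves $S$ if and only if all its
breakpoints belong to $D(S)$.
\item[\textup{(ii)}]
$D(S)$ is an Arf monoid.
\end{enumerate}
\end{proposition}

\begin{proof}
Call a profile \emph{good} if its operation preserves $S$. The profiles
$0$ and $t$ are good. If $\varphi$ and $\psi$ are good and $d\in D(S)$,
then $s_d(\varphi(t),\psi(t))$ is good, being the profile of a
composition of polymorphisms.

Let $d\in D(S)$ be positive, and let $\varphi$ be a profile with no
breakpoint smaller than $d$. Define
\[
\varphi^d(t)=
\begin{cases}
\varphi(t)+\min\{t,d\}=s_d(\varphi(t),t)&\text{if }\varphi(t)=0\text{ on }[0,d],\\
\varphi(t)-\min\{t,d\}=s_d(\varphi(t),0)&\text{if }\varphi(t)=t\text{ on }[0,d].
\end{cases}
\]
The identities hold because, for $t\ge d$, we have $\varphi(t)\le t-d$ in
the first case and $\varphi(t)\ge d$ in the second. Passing to
$\varphi^d$ switches the first $d$ increments between $0$ and $1$. It
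therefore adds or removes the breakpoint $d$ and leaves the others
unchanged. Since $(\varphi^d)^d=\varphi$,
\begin{equation}
\label{eq:flip}
\varphi\text{ is good}\quad\Longleftrightarrow\quad\varphi^d\text{ is good}.
\end{equation}

For (i), suppose first that all breakpoints of $\varphi$ lie in $D(S)$.
If there are finitely many, then removing them in increasing order leads
to a projection, and $\varphi$ is good by \eqref{eq:flip}. In general,
given $x,y\in S$, the profile $\varphi$ agrees on $[0,\|x-y\|_\infty]$
with a profile that keeps only finitely many of its breakpoints. Thus
$\varphi$ is good.

Conversely, let $f$ preserve $S$, with profile $\varphi$ and least
breakpoint $d$. Exchanging the arguments of $f$ replaces $\varphi(t)$ by
$t-\varphi(t)$ and does not change the breakpoints. We may thus assume
that $\varphi=0$ on $[0,d]$. Then $1\le\varphi(t)\le t-d$ for all $t>d$.
For $x,y\in S$, consider the sequence in $S$ given by $x^0=x$ and
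$x^{j+1}=f(x^j,y)$. A coordinate within distance $d$ of $y_i$ stays
fixed. Any other coordinate moves strictly toward $y_i$ and remains at
distance at least $d$ from it. Hence the sequence reaches $s_d(y,x)$, and
$d\in D(S)$. By \eqref{eq:flip}, we can remove the breakpoint $d$ and
repeat the argument. Every breakpoint is reached after finitely many
rounds.

For (ii), clearly $0\in D(S)$. Let $a\ge b\ge c$ belong to $D(S)$. The
profile
\[
\varphi(t)=s_c(s_b(0,t),0)=\min\{t,b\}-\min\{t,c\}
\]
is good, and hence so is $s_a(\varphi(t),t)=\min\{t,a+\varphi(t)\}$. This
equals $\min\{t,a+b-c\}$: both are $t$ for $t\le b$, and $\varphi(t)=b-c$
for $t\ge b$. Therefore $a+b-c\in D(S)$.
\end{proof}

\subsection{Corners}

A set $T\subseteq\Z^r$ with $r\ge1$ is a \emph{corner} if $T+\N^r=T$,
$0\notin T$, and $e_1,\ldots,e_r\in T$. A corner contains no nonpositive
point. The only corner in $\Z$ is $\{u:u\ge1\}$.

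\begin{lemma}[Separation]
\label{lem:separation}
Let $S\subseteq\Z^n$ be nonempty and let $z\in\Z^n\setminus S$. There is
a literal map $\rho:\Z^n\to\Z^r$ such that $\rho(z)\le0$ and
$T=\rho(S)+\N^r$ is a corner. Every admissible polymorphism of $S$
preserves $T$.
\end{lemma}

\begin{proof}
Consider the literal maps $\rho$ such that $\rho(z)\le0$ and no $x\in S$
satisfies $\rho(x)\le0$. One such map is $x\mapsto(x-z,z-x)$. Choose one
with the smallest number $r$ of components. By minimality and because
$S\ne\emptyset$, for each $i$ some $x\in S$ satisfies $\rho_j(x)\le0$ for
all $j\ne i$. Thus $U=\rho(S)+\N^r$ contains a positive multiple of each
$e_i$. It follows that $\N^r\setminus U$ is finite, and this set contains
$0$. If $v$ is a maximal element of it, then $\rho-v$ has the required
properties. The last assertion follows from
Lemma~\ref{lem:admissible}(i).
\end{proof}

The two projections of a corner $T\subseteq\Z^2$ have the form
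$[\alpha,\infty]$ and $[-\beta,\infty]$, where
$-\infty\le\alpha\le0\le\beta\le\infty$. Put
\[
I_T=[\alpha,\beta],\qquad O_T=\{t\in I_T:(t,-t)\notin T\}.
\]

\begin{lemma}[Two-dimensional corners]
\label{lem:two}
Let $T\subseteq\Z^2$ be a corner. Then $0\in O_T$, and $R(I_T,O_T)$
contains $T$ but no nonpositive point. Every $d\in D(T)$ is a period of
$O_T$ in $I_T$.
\end{lemma}

\begin{proof}
We have $0\in O_T$ because $0\notin T$, and $0\in[u,-v]$ whenever
$(u,v)\le0$. If $(u,v)\in T$ and $t\in[u,-v]$, then $(t,-t)\ge(u,v)$, so
$t\notin O_T$. This proves the first assertions.

Let $d\in D(T)$ and $t,t+d\in I_T$. For large $M$, the points $(M,-t-d)$
and $(t,M)$ belong to $T$, and
\begin{align*}
s_d\bigl((t,-t),(M,-t-d)\bigr)&=(t+d,-t-d),\\
s_d\bigl((t+d,-t-d),(t,M)\bigr)&=(t,-t).
\end{align*}
Hence $(t,-t)\in T$ if and only if $(t+d,-t-d)\in T$.
\end{proof}

\begin{lemma}[Higher-dimensional corners]
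\label{lem:three}
Let $T\subseteq\Z^r$ be a corner with $r\ge3$.
\begin{enumerate}
\item[\textup{(i)}]
$T$ is not closed under any family that satisfies \textup{(A)} and
\textup{(C)}.
\item[\textup{(ii)}]
If $\ell=\infty$, or if $\ell$ is a positive element of $D(T)$, then
$T\subseteq K_{r,\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operation $h$ of Lemma~\ref{lem:boolean} satisfies
$h(e_1,e_2,e_3)=0$, which proves (i).

For (ii), every point of $T$ has a positive coordinate, so only the lower
bounds for finite $\ell$ need proof. Suppose that some point of $T$ has,
say, first coordinate at most $-\ell$. Then
$y=(-\ell,M,\ldots,M)\in T$ for some $M\ge\ell+1$. We successively obtain
the following points of $T$:
\begin{align*}
y'&=s_\ell(e_2,y)=(-\ell,\ell+1,\ell,\ldots,\ell),\\
y''&=s_\ell(e_3,y')=(-\ell,\ell,\ell,\ldots,\ell),
\end{align*}
and $s_\ell(y'',e_1)=0$. This contradicts $0\notin T$.
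\end{proof}

\section{Characterizations of UTVPI-representability}
\label{sec:utvpi}

\subsection{All characterizing families of operations}

\begin{theorem}[Completeness criterion]
\label{thm:criterion}
Let $F$ be an arbitrary family of operations on $\Z$.
\begin{enumerate}
\item[\textup{(i)}]
For each $n\ge3$, the $F$-closed subsets of $\Z^n$ are exactly the
UTVPI-representable sets if and only if $F$ satisfies \textup{(A)},
\textup{(B)}, and \textup{(C)}. These conditions are also sufficient for
$n=2$.
\item[\textup{(ii)}]
For each $n\ge2$, the fixed points of $\Phi_F$ among the subsets of
$\Z^n$ are exactly the UTVPI-representable sets if and only if $F$
satisfies \textup{(A)} and \textup{(B)}.
\end{enumerate}
\end{theorem}

Condition (B) concerns a single two-element set. The next lemma turns it
into a statement about all $F$-closed sets.

\begin{lemma}
\label{lem:B}
If $F$ satisfies \textup{(A)} and \textup{(B)}, then $D(S)=\N$ for every
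$F$-closed set $S$. In particular, $S$ is $\avgd$-closed.
\end{lemma}

\begin{proof}
There are $f\in F$ and $a\in\{0,2\}^k$ with $f(a)=1$. Identifying the
arguments on which $a$ agrees gives a binary term operation whose profile
satisfies $\varphi(2)=1$. Its first two increments differ, so $1$ is a
breakpoint. Proposition~\ref{prop:break} now gives $1\in D(S)$, hence
$D(S)=\N$, and hence closedness under $\avgd$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
We begin with necessity. In both parts, every UTVPI-representable subset
of $\Z^n$ is $F$-closed; for (ii) this uses Theorem~\ref{thm:known}(i).
Thus (A) holds by Lemma~\ref{lem:admissible}(ii). If (B) fails, then
$\{0,2\}\times\{0\}^{n-1}$ is $F$-closed and $2$-decomposable, but not
UTVPI-representable. If (C) fails and $n\ge3$, then $\{e_1,e_2,e_3\}$ is
$F$-closed. It is not median-closed, and so it is not
UTVPI-representable.

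Now assume (A), (B), and (C), and let $n\ge2$. UTVPI-representable sets
are $F$-closed by Lemma~\ref{lem:admissible}(ii). Conversely, let $S$ be
nonempty and $F$-closed, and let $z\notin S$. Take $\rho$ and
$T\subseteq\Z^r$ from Lemma~\ref{lem:separation}. By
Lemma~\ref{lem:three}(i), we have $r\le2$. If $r=1$, the inequality
$\rho(x)\ge1$ holds on $S$ and fails at $z$. If $r=2$, then $O_T$
contains $0$ and has period one by Lemmas~\ref{lem:two} and~\ref{lem:B}.
Hence $O_T=I_T$. By \eqref{eq:full}, the inequality
$\rho_1(x)+\rho_2(x)\ge1$ holds on $S$, and it fails at $z$. Collecting
these inequalities over all $z\notin S$ shows that $S$ is
UTVPI-representable.

Finally, assume (A) and (B). A UTVPI-representable set is $F$-closed and
$2$-decomposable, and so it is fixed by $\Phi_F$. A fixed point of
$\Phi_F$ is $2$-decomposable and, by Lemma~\ref{lem:B}, $\avgd$-closed.
It is therefore fixed by $\Phi_{\avgd}$, and it is UTVPI-representable by
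Theorem~\ref{thm:known}.
\end{proof}

For odd $k$, let $\mean_k(a)$ be the integer nearest to
$(a_1+\cdots+a_k)/k$. It is unique because $k$ is odd.

\begin{corollary}[A single operation]
\label{cor:mean}
Let $n\ge2$ and let $k\ge3$ be odd. A set $S\subseteq\Z^n$ is
UTVPI-representable if and only if it is $\mean_k$-closed. For $n\ge3$,
no family of operations of arity at most two characterizes
UTVPI-representability.
\end{corollary}

\begin{proof}
The operation $\mean_k$ is admissible. It takes the value $1$ when
$(k+1)/2$ arguments are $2$ and the others are $0$. On $\{0,1\}$ it is
the majority vote, which is not a projection. Thus (A), (B), and (C)
hold. On the other hand, an admissible operation of arity at most two is
a projection on $\{0,1\}$ by \eqref{eq:selfdual}.
\end{proof}

\subsection{Local characterizations}

Two points $x,y\in\Z^n$ are \emph{neighbors} if $\|x-y\|_\infty\le1$. A
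\emph{walk} is a finite sequence in which consecutive points are
neighbors. A set is \emph{connected} if any two of its points are joined
by a walk within the set. A \emph{unit cube} is a set $z+\{0,1\}^n$ with
$z\in\Z^n$.

\begin{theorem}[Local characterizations of UTVPI-representability]
\label{thm:local}
Let $n\ge2$. The following conditions on $S\subseteq\Z^n$ are equivalent.
\begin{enumerate}
\item[\textup{(i)}]
$S$ is UTVPI-representable.
\item[\textup{(ii)}]
$S$ is integrally convex, and $S\cap Q$ is $2$-decomposable for every
unit cube $Q$.
\item[\textup{(iii)}]
$S$ is connected, and $S\cap(x+\{-1,0,1\}^n)$ is UTVPI-representable for
every $x\in S$.
\item[\textup{(iv)}]
$S$ is connected, $S\cap Q$ is $2$-decomposable for every unit cube $Q$,
and
\begin{equation}
\label{eq:mid}
\frac{x+y}2\in\conv\Bigl(S\cap N\Bigl(\frac{x+y}2\Bigr)\Bigr)
\end{equation}
for all $x,y\in S$ that have a common neighbor in $S$.
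\end{enumerate}
\end{theorem}

The main implication is (iv)~$\Rightarrow$~(i). Call $S$ \emph{locally
median-closed} if $S\cap Q$ is median-closed for every unit cube $Q$. The
following three lemmas produce unit steps between nearby points, then
unit steps between arbitrary points, and finally all medians.

\begin{lemma}
\label{lem:near}
Let $S$ be locally median-closed. If $x,y\in S$ satisfy
$\|x-y\|_\infty\le2$ and \eqref{eq:mid}, then $s_1(x,y)\in S$.
\end{lemma}

\begin{proof}
Let $P=N((x+y)/2)$ and $J=\{i:|x_i-y_i|=1\}$. The points $p\in P$ are
those with $p_i=(x_i+y_i)/2$ for $i\notin J$ and $p_i\in\{x_i,y_i\}$ for
$i\in J$. Among them, $s_1(x,y)$ is the one that agrees with $y$ on $J$.

The set $P\cup\{y\}$ lies in a unit cube. For $p,q\in S\cap P$, we
therefore have $\median(y,p,q)\in S\cap P$, and this point agrees with
$y$ in every coordinate in which $p$ or $q$ does. By \eqref{eq:mid}, the
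set $S\cap P$ is nonempty, and for each $i\in J$ it contains a point
whose $i$th coordinate is $y_i$. Combining these points one at a time
gives $s_1(x,y)$.
\end{proof}

\begin{lemma}
\label{lem:walk}
Let $S$ be connected. If $s_1(x,y)\in S$ for all $x,y\in S$ that have a
common neighbor in $S$, then $S$ is $s_1$-closed.
\end{lemma}

\begin{proof}
Let $x,y\in S$, and fix $L\ge1$ such that $S$ contains a walk
$x=x^0,\ldots,x^L=y$. Among the walks of this length, choose one that
minimizes
\[
\sum_{j=1}^Lj\,\|\delta^j\|_1,\qquad\text{where }\delta^j=x^j-x^{j-1}.
\]
For $1\le j<L$, consider replacing $x^j$ by
$s_1(x^{j-1},x^{j+1})\in S$. For $\varepsilon=\pm1$, this changes a pair
$(\delta^j_i,\delta^{j+1}_i)$ equal to $(0,\varepsilon)$ into
$(\varepsilon,0)$, and a pair equal to $(\varepsilon,-\varepsilon)$ into
$(0,0)$. All other pairs are unchanged. The result is again a walk, and
either kind of change decreases the sum. Hence neither pattern occurs.
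For each $i$, the sequence $\delta^1_i,\ldots,\delta^L_i$ thus consists
of $|y_i-x_i|$ copies of $\sgn(y_i-x_i)$ followed by zeros. It follows
that $s_1(x,y)=x^1\in S$.
\end{proof}

\begin{lemma}
\label{lem:median}
If $S$ is $s_1$-closed and locally median-closed, then it is
median-closed.
\end{lemma}

\begin{proof}
Let $x,y,z\in S$ and $w=\median(x,y,z)$. Among the points $u\in S$ with
$\median(u,y,z)=w$, choose one that minimizes $\|u-w\|_1$. The points
\[
y'=s_1(u,y),\quad z'=s_1(u,z),\quad y''=s_1(z',y'),\quad z''=s_1(y',z')
\]
belong to $S$. If $\{y'_i,z'_i\}=\{u_i-1,u_i+1\}$, then
$y''_i=z''_i=u_i$. In every other coordinate, $y''_i=y'_i$ and
$z''_i=z'_i$. Hence $u,y'',z''$ lie in a unit cube, and $S$ contains
\[
u'=\median(u,y'',z'')=\median(u,y',z')=s_1(u,w).
\]
The last equality holds because the nondecreasing map
$t\mapsto s_1(u_i,t)$ fixes $u_i$ and commutes with the median.

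Each $u'_i$ lies between $u_i$ and $w_i$, and
$\median(u,y,z)=\median(w,y,z)=w$. By monotonicity,
$\median(u',y,z)=w$. If $u\ne w$, then $u'$ is closer to $w$ than $u$ is.
Thus $w=u\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
An integrally convex set is connected. Indeed, if two of its points are
at $\ell_\infty$-distance $t\ge2$, then \eqref{eq:mid} provides a point
of the set within distance $\lceil t/2\rceil<t$ of both, and induction
applies. Also, intersecting with a box preserves UTVPI-representability.
With Theorem~\ref{thm:known}(ii), these facts give
(i)~$\Rightarrow$~(ii)~$\Rightarrow$~(iv) and (i)~$\Rightarrow$~(iii).

Assume (iii), and write $S_z=S\cap(z+\{-1,0,1\}^n)$. If a unit cube $Q$
contains a point $z\in S$, then $S\cap Q=S_z\cap Q$ is
UTVPI-representable and hence $2$-decomposable. If $x,y\in S$ have a
common neighbor $z\in S$, then \eqref{eq:mid} follows from the integral
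convexity of $S_z$. Thus (iv) holds.

Assume (iv). Every subset of a unit cube is integrally convex, so $S$ is
locally median-closed by Theorem~\ref{thm:known}(ii). By
Lemmas~\ref{lem:near}, \ref{lem:walk}, and~\ref{lem:median}, the set $S$
is closed under $s_1$ and the median. This pair satisfies (A), (B), and
(C), so (i) follows from Theorem~\ref{thm:criterion}.
\end{proof}

\section{Operation-defined classes containing the UTVPI class}
\label{sec:classes}

By Lemma~\ref{lem:admissible}(ii), the $F$-closed sets include all
UTVPI-representable sets exactly when $F$ satisfies (A). We now describe
the $F$-closed sets under this assumption alone, first for binary
operations and then in general.

\subsection{Binary operations}

\begin{theorem}[Classification by Arf monoids]
\label{thm:arf}
Let $F$ be a family of binary admissible operations. Let $\Delta$ be the
smallest Arf monoid containing all their breakpoints, and let
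$\ell=\ell(\Delta)$. For every $n\ge2$, the following hold.
\begin{enumerate}
\item[\textup{(i)}]
A set $S\subseteq\Z^n$ is closed under $F$ and the median if and only if
it is representable by $\Delta$-staircases.
\item[\textup{(ii)}]
A set $S\subseteq\Z^n$ is $F$-closed if and only if it is representable
by $\Delta$-staircases and the guarded clauses $K_{r,\ell}$, $r\ge3$.
\item[\textup{(iii)}]
For each of these two classes, $\Delta$ is the intersection of the
monoids $D(S)$ over the members $S$ of the class.
\end{enumerate}
Consequently, the classes in \textup{(i)} are in bijection with the Arf
monoids, and so are the classes in \textup{(ii)}.
\end{theorem}

Two further lemmas are needed. The first shows that the relations in the
theorem have the required polymorphisms.

\begin{lemma}
\label{lem:preserve}
Let $\Delta$ be an Arf monoid, $\ell=\ell(\Delta)$, and $d\in\Delta$.
Every $\Delta$-staircase is closed under $s_d$ and the median, and every
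$K_{r,\ell}$ is closed under $s_d$.
\end{lemma}

\begin{proof}
Admissible operations preserve the lower bounds that occur in these
relations. The remaining conditions in $R(I,O)$ read ``$u>t$ or $v>-t$''
for $t\in O$. Among three points satisfying such a condition, two satisfy
the same alternative, and then so does their median.

Next, let $(u,-w)$ and $(u',-w')$ belong to a $\Delta$-staircase $R(I,O)$
with $I=[\alpha,\beta]$. Suppose that some $t\in O$ satisfies
\[
s_d(u,u')\le t\le s_d(w,w').
\]
Then $u\le t+d$ and $w\ge t-d$. If $u\le t-d$, then
$t-d\in[u,w]\subseteq I$, and periodicity gives $t-d\in O$, which is
impossible. If $w\ge t+d$, then in the same way $t+d\in[u,w]\cap O$,
which is impossible. Thus $u+d>t>w-d$. Since
$s_d(u,u')\ge\min\{u',u+d\}$ and $s_d(w,w')\le\max\{w',w-d\}$, we get
$t\in[u',w']$, again a contradiction.

Finally, let $p,q\in K_{r,\ell}$ with $q_i\ge1$. The case $d=0$ is
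trivial. Otherwise $d\ge\ell$, and
$s_d(p_i,q_i)\ge\min\{q_i,p_i+d\}\ge1$.
\end{proof}

The second lemma shows that the periods in an Arf monoid do not force any
additional period.

\begin{lemma}
\label{lem:periods}
Let $\Delta$ be an Arf monoid and $d\in\N\setminus\Delta$. There is a set
$O\subseteq[0,d]$ with $0\in O$ and $d\notin O$ that has every element of
$\Delta$ as a period in $[0,d]$.
\end{lemma}

\begin{proof}
Let $G(\Delta,d)$ be the graph on $[0,d]$ in which two distinct vertices
are adjacent if their distance belongs to $\Delta$. It suffices to show
that $0$ and $d$ lie in different components, since $O$ can then be the
component of $0$. We use induction on $d\ge1$, for all Arf monoids at
once. Let $\ell=\ell(\Delta)$. If $\ell>d$, the graph has no edges.

Otherwise $\ell<d$. Put
$\Delta'=\{\delta-\ell:\delta\in\Delta,\ \delta\ge\ell\}$. Directly from
the definition, $\Delta'$ is an Arf monoid. It contains $\Delta$, because
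$\Delta+\ell\subseteq\Delta$, and it does not contain $d-\ell$. Define
$p(t)=t$ for $t\le d-\ell$ and $p(t)=t-\ell$ for $t>d-\ell$. An edge
$\{t,t+\delta\}$ of $G(\Delta,d)$ with $\delta>0$ has $\delta\ge\ell$.
Hence $p(t)=t$, and $p(t+\delta)$ is a point of $[0,d-\ell]$ that differs
from $t$ by $\delta$ or by $\delta-\ell$. Both numbers belong to
$\Delta'$. A path from $0$ to $d$ would therefore connect $0$ to $d-\ell$
in $G(\Delta',d-\ell)$, contrary to the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arf}]
By Proposition~\ref{prop:break}, a set $S$ of any dimension is $F$-closed
if and only if $\Delta\subseteq D(S)$. The ``if'' directions of (i) and
(ii) now follow from Lemmas~\ref{lem:preserve}
and~\ref{lem:admissible}(i).

For the converses, let $S$ be nonempty and $F$-closed, and let
$z\notin S$. Take $\rho$ and $T\subseteq\Z^r$ from
Lemma~\ref{lem:separation}, so that $\Delta\subseteq D(T)$. We find a
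constraint that holds on $S$ and fails at $z$. If $r=1$, we use the bound
$\rho(x)\ge1$. If $r=2$, we use $\rho(x)\in R(I_T,O_T)$, and this
relation is a $\Delta$-staircase by Lemma~\ref{lem:two}. If $r\ge3$, we
use $\rho(x)\in K_{r,\ell}$, which holds on $S$ by
Lemma~\ref{lem:three}(ii). When $S$ is also median-closed, the last case
is excluded by Lemma~\ref{lem:three}(i). This proves (i) and (ii).

For (iii), let $d\in\N\setminus\Delta$, and take $O$ from
Lemma~\ref{lem:periods}. The $\Delta$-staircase $R=R([0,d],O)$ contains
$(d,-d)$ and $(0,1)$, whereas
\[
s_d\bigl((d,-d),(0,1)\bigr)=(0,0)\notin R.
\]
Thus $R\times\Z^{n-2}$ belongs to both classes and is not $s_d$-closed.
Finally, every Arf monoid $\Delta$ arises from the family
$\{s_d:d\in\Delta\}$.
\end{proof}

\begin{example}
For $F=\{s_d\}$ with $d\ge1$, we have $\Delta=d\N$. Every
$d\N$-staircase is an intersection of bounds and translates of
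$R(\Z,d\Z)$. Hence a set is closed under $s_d$ and the median if and only
if it is defined by bounds and by inequalities
\[
\Bigl\lceil\frac{\pm x_i+a}{d}\Bigr\rceil+
\Bigl\lceil\frac{\pm x_j+b}{d}\Bigr\rceil\ge1
\qquad(a,b\in\Z).
\]
For $d=1$ these are the UTVPI inequalities. Since $\{\avgd\}$ also has
$\Delta=\N$, this case is the characterization by $\avgd$ and the median
in Theorem~\ref{thm:known}\textup{(ii)}.
\end{example}

\subsection{Operations of arbitrary arity}

For a family $F$ of admissible operations, the \emph{class of $F$} is the
collection of all $F$-closed sets in all dimensions. Let $\Delta(F)$ be
the intersection of the monoids $D(S)$ over this class. It is an Arf
monoid, and for binary operations it is the monoid of
Theorem~\ref{thm:arf}. By Proposition~\ref{prop:break}(i), a binary
admissible operation preserves all $F$-closed sets if and only if its
breakpoints lie in $\Delta(F)$.

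\begin{theorem}[Finitely many types of two-variable constraints]
\label{thm:finite}
For each Arf monoid $\Delta$, there is a finite collection
$\mathcal T(\Delta)$ of subsets of $\Z^2$ with the following property.
Let $F$ be a family of admissible operations with $\Delta(F)=\Delta$, and
let $\mathcal T_F$ consist of the $F$-closed members of
$\mathcal T(\Delta)$.
\begin{enumerate}
\item[\textup{(i)}]
If $F$ satisfies \textup{(C)}, then a set is $F$-closed if and only if it
is representable by $\mathcal T_F$.
\item[\textup{(ii)}]
Otherwise, a set is $F$-closed if and only if it is representable by
$\mathcal T_F$ and the guarded clauses $K_{r,\ell(\Delta)}$, $r\ge3$.
\end{enumerate}
In particular, each Arf monoid belongs to only finitely many classes, and
the number of operation-defined classes that contain all
UTVPI-representable sets is countably infinite.
\end{theorem}

The point of the next lemma is that $\Delta(F)$, although defined through
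binary operations, restricts the members of $F$ of every arity.

\begin{lemma}
\label{lem:arity}
Let $F$ be a family of admissible operations, $\Delta=\Delta(F)$, and
$\ell=\ell(\Delta)$.
\begin{enumerate}
\item[\textup{(i)}]
If $r=2$, or if \textup{(C)} fails, then $K_{r,\ell}$ is $F$-closed.
\item[\textup{(ii)}]
If $\Delta\ne\{0\}$ and $g=\gcd\Delta$, then $R(\Z,g\Z)$ is $F$-closed.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f\in F$ have arity $k$.

For (i), let $p^1,\ldots,p^k\in K_{r,\ell}$. Partition the argument
positions into possibly empty sets $A_1,\ldots,A_r$ such that $p^j_i\ge1$
for $j\in A_i$. Some $i$ satisfies $f(\one_{A_i})=1$. This follows from
\eqref{eq:selfdual} if $r=2$, and from $f$ being a projection on
$\{0,1\}$ if (C) fails. Let $h(x,y)$ be obtained from $f$ by placing $y$
in the positions in $A_i$ and $x$ in the others. Then $h(0,1)=1$, and $h$
has no breakpoint smaller than $\ell$. Thus $h(0,t)=t$ for
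$t\in[0,\ell]$. Choose $t\in[1,\ell]$ with $p^j_i\ge1-t$ for all $j$.
Then
\[
f(p^1_i,\ldots,p^k_i)\ge h(1-t,1)=1.
\]
As $f$ also preserves the lower bounds, (i) follows.

For (ii), a nonzero submonoid of $\N$ contains all large multiples of its
greatest common divisor, so $c+g\N\subseteq\Delta$ for some $c\in\Delta$.
Let $a\in(g\N)^k$. The profiles
\[
\varphi_j(t)=\min\{t,c+a_j\}-\min\{t,c\}\qquad(j=1,\ldots,k)
\]
have their breakpoints in $\Delta$, so their operations preserve all
$F$-closed sets. The same then holds for the composition with $f$, whose
profile is $\varphi(t)=f(\varphi_1(t),\ldots,\varphi_k(t))$. All
breakpoints of $\varphi$ are therefore multiples of $g$, which implies
$\varphi(g\N)\subseteq g\N$. For large $t\in g\N$, we obtain
$f(a)=\varphi(t)\in g\Z$. By translation, $f$ preserves $g\Z$. Finally,
\[
R(\Z,g\Z)=\{(x+1,\,1-g-x):x\in g\Z\}+\N^2,
\]
and this set is $f$-closed by Lemma~\ref{lem:admissible}(i).
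\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
For $\Delta=\{0\}$, let $\mathcal T(\Delta)=\{H,K_{2,\infty}\}$.
Otherwise, let $g=\gcd\Delta$, choose $c$ with $c+g\N\subseteq\Delta$,
and put $L=2c+g\in\Delta$. In this case, let $\mathcal T(\Delta)$ consist
of $H$, $R(\Z,g\Z)$, and all sets $X+\N^2$ with
$X\subseteq[-L,L+1]^2$.

We claim that every $F$-closed corner $T\subseteq\Z^2$ is contained in a
member of $\mathcal T_F$ that has no nonpositive point. If
$\Delta=\{0\}$, then $K_{2,\infty}$ is such a member by
Lemma~\ref{lem:arity}(i). Otherwise, write $I_T=[\alpha,\beta]$.

Suppose that $\beta-\alpha\ge L$. Whenever $t,t+g\in I_T$, at least one
of $t-c$ and $t+g+c$ lies in $I_T$. By Lemma~\ref{lem:two}, both $c$ and
$c+g$ are periods of $O_T$, so $g$ is a period as well. Since $0\in O_T$,
we get $I_T\cap g\Z\subseteq O_T$, and hence
\[
T\subseteq R(I_T,O_T)\subseteq R(\Z,g\Z).
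\]
The last relation has no nonpositive point, and it belongs to
$\mathcal T_F$ by Lemma~\ref{lem:arity}(ii).

Suppose that $\beta-\alpha<L$. For large $M$ we have $(\alpha,M)\in T$,
and so $T$ contains $s_L((0,1),(\alpha,M))=(\alpha,L+1)$. Symmetrically,
it contains $(L+1,-\beta)$. Both points lie in $[-L,L+1]^2$, and every
point of $T$ outside this square dominates one of them. Therefore
$T=(T\cap[-L,L+1]^2)+\N^2$, and $T$ itself belongs to $\mathcal T_F$.
This proves the claim.

Now let $S$ be nonempty and $F$-closed, and let $z\notin S$. Take $\rho$
and $T\subseteq\Z^r$ from Lemma~\ref{lem:separation}. We separate $z$
from $S$ by $H$ if $r=1$, and by the relation in the claim if $r=2$. If
$r\ge3$, then Lemma~\ref{lem:three} shows that (C) fails and that
$K_{r,\ell(\Delta)}$ separates $z$ from $S$. This gives the required
representations. Conversely, all relations used are $F$-closed, by the
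definition of $\mathcal T_F$ and by Lemma~\ref{lem:arity}(i). The sets
they represent are then $F$-closed by Lemma~\ref{lem:admissible}(i).

The class of $F$ is thus determined by $\Delta(F)$, by a subset of the
finite collection $\mathcal T(\Delta(F))$, and by whether (C) holds.
Submonoids of $\N$ are finitely generated, so there are only countably
many classes. Theorem~\ref{thm:arf} provides infinitely many.
\end{proof}

\appendix

\section{Separating examples}

Examples (a)--(c) concern the hypotheses of Theorem~\ref{thm:local}.
Example (d) shows that the classification in Theorem~\ref{thm:arf} does
not extend verbatim to ternary operations.

\begin{enumerate}
\item[(a)]
Connectedness is needed in conditions (iii) and (iv). The set
$\{(0,0),(2,0)\}$ satisfies all their other requirements, and it is not
UTVPI-representable.

\item[(b)]
The sets $x+\{-1,0,1\}^n$ in condition (iii) cannot be replaced by unit
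cubes. The set $\{(0,0),(1,0),(2,1)\}$ is connected, and its intersection
with each unit square is UTVPI-representable. However, it does not
contain $s_1((0,0),(2,1))=(1,1)$.

\item[(c)]
Cubes of dimension less than $n$ do not suffice in condition (ii). For
$n\ge3$, partition $V$ into three nonempty sets, and let $S$ consist of
their characteristic vectors. Then $S$ is integrally convex. A coordinate
hyperplane contains at most two points of $S$. Hence the intersection of
$S$ with a lower-dimensional cube is closed under $\avgd$ and the median,
and so it is $2$-decomposable. However, the median of the three points is
$0\notin S$.

\item[(d)]
Let $F$ consist of the median and the admissible operation
\[
h(x,y,z)=\median\bigl(\min\{y-2,z-1\},\ x,\ \max\{y+2,z+1\}\bigr).
\]
Comparing profiles gives $h(y,x,x)=s_2(x,y)$ and
$h(y,x,s_2(x,y))=s_3(x,y)$. On $\{0,2\}$, the operation $h$ is the first
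projection, so $\{0,2\}$ is $F$-closed. Thus
$\Delta(F)=\N\setminus\{1\}$. The $\Delta(F)$-staircase
$R([0,2],\{0,2\})$ contains $(0,1)$, $(3,-2)$, and $(1,-1)$, but it does
not contain
\[
h\bigl((0,1),(3,-2),(1,-1)\bigr)=(0,0).
\]
Hence the class of $F$ is none of the classes in Theorem~\ref{thm:arf}.
\end{enumerate}

\end{document}
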